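# SHARP ESTIMATION AND THE LIMITS OF ADAPTATION IN HETEROSCEDASTIC REGRESSION WITH SMALL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A periodic Sobolev function is observed at $n$ points in Gaussian noise with standard deviation $\varepsilon_n\sigma(x)$, where $0\le\varepsilon_n\le1$ is arbitrary. The noise level, $\sigma$ and the design density are known, and both functions are positive, continuous and periodic. We find the exact asymptotics of the minimax Mean Integrated Squared Error for the fixed quantile design and, conditionally on the predictors, for the random design. One formula connects Pinsker's constant with noiseless optimal recovery. For integer smoothness $m$, Pinsker's constant survives under the fixed design if and only if $n^m\varepsilon_n\to\infty$. Under the random design it is lost at an explicit multiple of $n^{-m}(\ln n)^{m+1/2}$. For the random design, a single estimator is always sharp on all the Sobolev balls. For the equidistant design, such an estimator exists if and only if none of the sequences $n^m\varepsilon_n$ has a positive finite limit point.

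**Key words and phrases:** Adaptation, aliasing, heteroscedastic nonparametric regression, optimal recovery, Pinsker constant, small noise.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+\varepsilon_n\sigma(x_i)\xi_i,\qquad i=1,\ldots,n,\tag{1.1}$$

where the $\xi_i$ are i.i.d. standard normal. In the *fixed design*, $\int_0^{x_i}h(x)dx=i/n$; this design is *equidistant* if $h\equiv1$. In the *random design*, the $x_i$ are i.i.d. with density $h$ and independent of the errors. We regard $[0,1]$ as a circle, write $\|\cdot\|$ for the $L_2$ norm, and assume the following.

**A.** The function $f$ lies in the periodic Sobolev ball $\mathcal F(m,Q)=\{f:\|f\|^2+\|f^{(m)}\|^2\le Q\}$, with $m$ a positive integer.

**B.** The functions $\sigma$ and $h$ are positive and continuous on the circle, and $0\le\varepsilon_n\le1$. All three are known.

We study the minimax Mean Integrated Squared Error (MISE)

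$$R_n(m,Q)=\inf_{\hat f}\sup_{f\in\mathcal F(m,Q)}E_f\|\hat f-f\|^2 .$$

The expectation is over the errors only. For the random design, $R_n$ is therefore the minimax risk given the predictors that were drawn.

For $\varepsilon_n=1$, Efromovich and Pinsker (1996) extended the bound of Pinsker (1980) to both designs, averaging the risk over random predictors. They obtained the value

$$\mathcal P_n=(2m+1)^{\frac1{2m+1}}Q^{\frac1{2m+1}}\Big[\frac{m}{\pi(m+1)}\,\frac{\varepsilon_n^2d}{n}\Big]^{\frac{2m}{2m+1}},\qquad d=\int_0^1\frac{\sigma^2(x)}{h(x)}dx.\tag{1.2}$$

Their work has three conclusions: the two designs are equally good, the best density is $h\propto\sigma$, and one estimator is sharp for all $m$ and $Q$. Yet (1.2) must break down when the noise is small, for instance when each response is a mean of many replicates, since even $n$ exact values do not determine $f$. We ask what replaces (1.2), and which of the three conclusions remain true.

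Two quantities enter the answer. The first is a smallest admissible bandwidth,

$$\beta_n=\frac1{\pi nh_*}\ \text{ (fixed design)},\qquad \beta_n=\frac{\ln n}{\nu_mnh_*}\ \text{ (random design)}.$$

Here $h_*=\min h$, and $\nu_m^{m}$ is the minimum of $\|g^{(m)}\|/\|g\|$ over functions on $[0,1]$ that vanish at both ends together with $m-1$ derivatives. Thus $\nu_1=\pi$ and $\nu_2\approx4.730$.

The second is a variance function that accounts for aliasing. Put $a_j=(\theta+2\pi j)^{2m}$ and $T_0=\pi^{-2m}$. For $T\ge T_0$ let

$$V(T)=\frac1\pi\int_0^\pi v(T,\theta)d\theta,\qquad v(T,\theta)=\sup_{a_0<\omega<1/T}\ \frac{1/\omega-T}{\sum_{j\in\mathbb Z}(\omega-a_j)^{-1}},\tag{1.3}$$

with $v=0$ if $Ta_0\ge1$. Under A and B we prove that $R_n(m,Q)$ is asymptotically equivalent, in probability for the random design, to

$$\Psi_n(m,Q)=\min_{b\ge\beta_n}\Big\{Qb^{2m}+\varepsilon_n^2\int_0^1\sigma^2(x)\,V\big([nbh(x)]^{2m}\big)dx\Big\}.\tag{1.4}$$

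Each of the three conclusions fails for this risk at some noise level. The random design loses the value (1.2) before the fixed design does, and $h\propto\sigma$ then ceases to be optimal unless $\sigma$ is constant. For adaptation the comparison is reversed. Sharp adaptation is always possible under the random design. Under the equidistant design it is impossible when $\varepsilon_n\asymp n^{-m}$, even if $m$ is known and $Q$ has only two possible values.

As far as we know, the transition between estimation and noiseless recovery has been described only up to constant factors. The closest work is DeVore, Nowak, Parhi, Petrova and Siegel (2025), which gives rates on grids, uniformly in the noise level, for Besov classes. Cai and Yuan (2011) find a related transition for functional data, and Peng and Yang (2026) give vanishing-noise rates under random design. Pathak, Wainwright and Xiao (2024) determine the design-averaged risk over ellipsoids up to a universal constant. Without noise, the optimality of splines is classical (Micchelli and Rivlin (1977)), and the order $(\ln n/n)^{2m}$ for random points is in Krieg, Novak and Sonnleitner (2022). The sharp results of Nussbaum (1985), Speckman (1985) and Golubev and Nussbaum (1990) concern a fixed noise level.

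Section 2 contains the lower bound. Sharp and adaptive estimators are constructed in Section 3. Section 4 shows when adaptation is impossible.

## 2. Lower Bound

Below, $C$ and $c$ are positive constants that may depend on $m,Q,\sigma,h$, and $C_\eta$ may also depend on an auxiliary parameter $\eta$. For the random design, asymptotic statements hold on sets of designs whose probability tends to one. We call $\|f^{(m)}\|^2$ the *energy* of $f$, and put

$$\kappa_m=\frac1\pi\int_0^1(1-\theta^m)^2d\theta=\frac{2m^2}{\pi(m+1)(2m+1)},\qquad b_n=\max\{\beta_n,(\varepsilon_n^2/n)^{1/(2m+1)}\}.$$

**Theorem 2.1.** *Under* A *and* B, *for both designs, $R_n(m,Q)\ge(1+o(1))\Psi_n(m,Q)$.*

We first solve the problem on the integer lattice. For a Gaussian process $G$ on $\mathbb R$ whose law is invariant under integer shifts, its *energy* is $E\int_0^1|G^{(m)}|^2$. Its *error* is the integral over $[0,1]$ of its conditional variance given $\{G(i)+\xi_i,\ i\in\mathbb Z\}$.

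**Lemma 2.1.** (a) *The function $V$ is convex, decreasing and continuous on $[T_0,\infty)$. On $(T_0,\infty)$ it is twice differentiable with $V''>0$. The ratio $V(T)/(\kappa_mT^{-1/(2m)})$ exceeds one and tends to one as $T\to\infty$.*

(b) *For $T>T_0$ there is $k_T\in L_2(\mathbb R)$ with $\|k_T\|^2=V(T)$ such that, for $\zeta\in\ell_2$ and $g\in H^m(\mathbb R)$,*

$$\Big\|\sum_i\zeta_ik_T(\cdot-i)\Big\|^2\le\sum_i\zeta_i^2,\qquad\Big\|g-\sum_ig(i)k_T(\cdot-i)\Big\|^2\le T\|g^{(m)}\|^2.$$

(c) *For $T>T_0$ there are centered processes $G$ as above whose energy and error are arbitrarily close to $-V'(T)$ and $V(T)-TV'(T)$.*

**Proof of Lemma 2.1.** Fix $\theta\in(0,\pi)$ and work in $\ell_2(\mathbb Z)$ with norm $|\cdot|$. Let $\mathbf 1^\top$ denote summation of coordinates, and set

$$A=\mathrm{diag}(a_j),\quad\gamma=\Big(\sum a_j^{-1}\Big)^{-1},\quad p_j=\gamma/a_j,\quad N=A^{-1}-\gamma^{-1}pp^\top.$$

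Then $\mathbf 1^\top p=1$ and $|p|\le1$. For every vector $k$,

$$(\mathrm{Id}-k\mathbf 1^\top)A^{-1}(\mathrm{Id}-k\mathbf 1^\top)^\top=N+\gamma^{-1}(p-k)(p-k)^\top.\tag{2.1}$$

In particular the compact operator $N$ is nonnegative. Also

$$\mathbf 1^\top N=0,\qquad AN\phi=\phi-\langle p,\phi\rangle\mathbf 1.\tag{2.2}$$

Suppose $N\phi=\lambda\phi$ with $\lambda>0$ and $|\phi|=1$. By (2.2), $\lambda\langle A\phi,\phi\rangle=1$, and the function $\sum\phi_je^{\mathrm i(\theta+2\pi j)x}$ vanishes at $0$ and $1$. Wirtinger's inequality gives $\sum(\theta+2\pi j)^2\phi_j^2\ge\pi^2$, and Jensen's inequality then gives $\lambda\le T_0$. So the spectral measure $\mu$ of $N$ at the vector $p$ lives on $[0,T_0]$. The Sherman–Morrison formula yields

$$F(z):=\int\frac{d\mu(y)}{z-y}-\gamma=\Big[\sum_j(1/z-a_j)^{-1}\Big]^{-1}.\tag{2.3}$$

Thus $F$ decreases on $(T_0,\infty)$, vanishes at $1/a_0$, and $v(T,\theta)=\sup_{z>T_0}(z-T)_+F(z)_+$. This is convex and nonincreasing in $T$.

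Let $T>T_0$, and call $\theta$ *active* if $Ta_0<1$. For active $\theta$, the function $(z-T)F(z)$ is strictly concave on $[T,1/a_0]$ and vanishes at both ends. From now on $z$ denotes its maximizer, which is determined by

$$\int\frac{T-y}{(z-y)^2}d\mu(y)=\gamma.\tag{2.4}$$

Put $I_2=\int(z-y)^{-2}d\mu$ and $I_3=\int(T-y)(z-y)^{-3}d\mu$. From (2.4) and its derivative in $T$,

$$v=(z-T)^2I_2,\qquad-\partial_Tv=F(z)=(z-T)I_2,\qquad\partial_T^2v=I_2^2/(2I_3).\tag{2.5}$$

In particular $v\le1$.

The vector $(T_0-N)p$ has coordinate sum $T_0$, and its $j$th coordinate is $O(j^{-2})$ for $j\ne0$, uniformly in $\theta$. Its norm is therefore bounded below, and so is $\int(T_0-y)d\mu\ge|(T_0-N)p|^2/T_0$. Hence

$$\partial_T^2v\le Cz^3I_2^2,\qquad I_2\le(z-T_0)^{-2}.\tag{2.6}$$

Also $F(z)\to0$ as $T\uparrow1/a_0$. So $\partial_Tv$ is locally Lipschitz in $T>T_0$, uniformly in $\theta$, and (1.3) may be differentiated twice under the integral. Continuity at $T_0$ follows by monotone convergence.

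The terms with $j\ne0$ in the denominator of (1.3) are negative, and their sum is bounded for $\omega\le1$. If they are dropped, the supremum equals $(1-\sqrt{Ta_0})_+^2$. This proves (a).

For active $\theta$ define

$$u=z(z-N)^{-1}p,\qquad s=(z-T)/T,\qquad k=(1-T/z)u.$$

For other $\theta$ put $s=0$ and $k=0$. Then $|k|^2=v\le1$. In the active case, (2.4) says that $\langle p-k,(T-N)^{-1}(p-k)\rangle=\gamma$, so the operator (2.1) has norm at most $T$. In the other case the same holds because $A^{-1}\le T$. Let $k_T$ be the even function whose Fourier transform at $\theta+2\pi j$ is the $j$th coordinate of $k$. Poisson summation and Plancherel's identity give (b).

Since $u=p+N(z-N)^{-1}p$, relations (2.2) and (2.4) give $\mathbf 1^\top u=1$ and $\langle Au,u\rangle=TI_2$. Put

$$G(y)=\int_{\delta<|\theta|<\pi}s^{1/2}\sum_ju_je^{\mathrm i(\theta+2\pi j)y}\,d\mathcal W(\theta),\tag{2.7}$$

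where $\mathcal W$ is the random spectral measure of a standard Gaussian white noise sequence, $s$ is even, and $u_j(-\theta)=u_{-j}(\theta)$. The sequence $G(i)$ has spectral density $s$ on $|\theta|>\delta$, and each $G(y)$ is a linear filter of this sequence. The energy and the error are therefore the integrals over $(\delta,\pi)$, with respect to $d\theta/\pi$, of

$$s\langle Au,u\rangle=F(z)\qquad\text{and}\qquad\frac s{1+s}|u|^2=v+TF(z).$$

Letting $\delta\to0$ proves (c). ∎

By part (a), $\Psi_n\asymp b_n^{2m}$, and the minimizer in (1.4) is of order $b_n$. Passing to subsequences, it suffices to treat two cases. In the *sparse case* $nb_n$ is bounded, which occurs only for the fixed design. In the *dense case* $nb_n\to\infty$, and then

$$\Psi_n=(1+o(1))\min_{b\ge\beta_n}\Big\{Qb^{2m}+\frac{\kappa_m\varepsilon_n^2d}{nb}\Big\}.\tag{2.8}$$

**Proof of Theorem 2.1.** Write $t=b^{2m}$ and $t_0=\beta_n^{2m}$. Let $U(t)$ be the second term in braces in (1.4) in the sparse case, and in (2.8) in the dense case. Fix $\eta>0$. Take for $t$ the larger of $t_0+\eta b_n^{2m}$ and the minimizer of $tQ+U(t)$ on $[t_0,\infty)$. By convexity,

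$$Q_0:=Q+U'(t)\in[0,Q],\qquad(t-t_0)Q_0\le\eta Qb_n^{2m}.\tag{2.9}$$

The prior has a Gaussian part and a part that vanishes at the design points.

*Step 1. The Gaussian part.* If $\varepsilon_n=0$, this part is zero. Otherwise we use independent priors on short windows, in the spirit of Golubev and Nussbaum (1990).

In the sparse case, let $\ell(x)=1/(nh(x))$. Take $G$ from Lemma 2.1(c) with $T=t\ell(x)^{-2m}$. These values lie in a compact subset of $(T_0,\infty)$, and we round them to a fine finite grid.

In the dense case, let $\ell=t^{1/(2m)}$. Take $G$ stationary with spectral density $(|\theta|^{-m}-1)1\{\delta<|\theta|<1\}$ relative to $d\theta/2\pi$. As $\delta\to0$, its energy tends to $\kappa_m/(2m)$, and its error under continuous observation in unit white noise tends to $\kappa_m+\kappa_m/(2m)$.

Fix a large integer $L$ and a smooth $\chi:[0,1]\to[0,1]$ with compact support in $(0,1)$ and $\int\chi^2$ close to one. Start a window at every $L$th design point in the sparse case, and at every multiple of $L\ell$ in the dense case, discarding an incomplete last window. On the window starting at $x$, use an independent copy of $G$ and set

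$$f_1(x+\ell y)=\alpha\,\chi(y/L)G(y),\qquad\alpha^2=\frac{\varepsilon_n^2\sigma^2(x)}{nh(x)\ell}.$$

For large $n$ the supports are disjoint.

In the coordinate $y$, the data on $\chi(y/L)G(y)$ have information measure $\Theta=\sum_i\alpha^2(\varepsilon_n\sigma(x_i))^{-2}\delta_{y_i}$. This converges vaguely on $(0,L)$ to counting measure on the integers in the sparse case, and to Lebesgue measure in the dense case. For the fixed design, the convergence is uniform over windows. For the random design, the law of large numbers makes it uniform outside a vanishing fraction of windows.

Let $M_\Theta$ be the form $\int g^2d\Theta$ on the Cameron–Martin space of the window process. The Bayes risk in a window is $\mathrm{tr}[M_{\rm Leb}(\mathrm{Id}+M_\Theta)^{-1}]$. It is continuous in $\Theta$, because the unit ball of that space is compact in $C[0,L]$.

In the limit, observing $\chi(\cdot/L)G$ is less informative than observing $G$ on the whole lattice or line. So, as $L\to\infty$, the Bayes risk per unit length is asymptotically at least $\int\chi^2$ times the error of $G$. By Leibniz's rule, the expected energy per unit length tends to $\int\chi^2$ times the energy of $G$.

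Now sum over windows. For suitable $\delta,\chi,L$ and grid, and for large $n$,

$$E\|f_1^{(m)}\|^2\le-U'(t)+\eta,\qquad\text{Bayes risk}\ \ge U(t)-tU'(t)-\eta b_n^{2m}.\tag{2.10}$$

There are of order $1/b_n$ independent windows. Each contributes $O(b_n)$ to the energy and $O(b_n^{2m+1})$ to $\|f_1\|^2$. Hence both sums concentrate, and $E\|f_1\|^4=O(b_n^{4m})$.

*Step 2. The invisible part.* We claim that some $f_0$ of energy $Q_0$ vanishes at all design points and satisfies $\|f_0\|^2\ge t_0Q_0-\eta b_n^{2m}$ and $\|f_0\|=O(b_n^m)$.

For the fixed design, take a multiple of $\chi(y/L)\sin\pi y$ on a window with $\ell=1/(nh)$ at a minimum of $h$. The values of this profile at the design points are $o(1)$, and we remove them by subtracting small smooth bumps.

For the random design, fix $\delta>0$. Near a minimum of $h$, place of order $n/\ln n$ disjoint arcs of length $(1-\delta)\ln n/(nh_*)$. Each is empty with probability at least $n^{-1+\delta/2}$, and these events are negatively correlated. By Chebyshev's inequality, some arc is empty with probability tending to one. On it, take the rescaled minimizer from the definition of $\nu_m$.

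*Step 3. Conclusion.* Let $f=f_1\pm f_0$ with an independent fair sign. The data do not depend on the sign, so the Bayes risk increases by $\|f_0\|^2$. By (2.9) and (2.10) it is at least $tQ+U(t)-C\eta b_n^{2m}$.

The variance of $\langle f_1^{(m)},f_0^{(m)}\rangle$ is $O(b_n)$. Thus, with prior probability tending to one, $f$ lies in $\mathcal F(m,Q+2\eta)$ and in an $L_2$-ball about zero of radius $C_\eta b_n^m$. Project any estimator onto that ball. On this event the loss does not increase. By the Cauchy–Schwarz inequality, the complement contributes $o(b_n^{2m})$ to the Bayes risk. Hence

$$R_n(m,Q+2\eta)\ge\Psi_n(m,Q)-C\eta b_n^{2m}.$$

Finally, $R_n(m,Q')\le(Q'/Q)R_n(m,Q)$ for $Q'\ge Q$, as one sees by rescaling the data and adding noise. Letting $\eta\to0$ completes the proof. ∎

## 3. Sharp Estimation and Adaptation

Call an estimator *sharp* on $\mathcal F(m,Q)$ if its maximal risk there is $(1+o(1))R_n(m,Q)$.

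**Theorem 3.1.** *Under* A *and* B, *for both designs, $R_n(m,Q)=(1+o(1))\Psi_n(m,Q)$.*

**Corollary 3.1.** *Let* A *and* B *hold and let $\varepsilon_n>0$.*

(i) *For the fixed design, $R_n/\mathcal P_n\to1$ if and only if $n^m\varepsilon_n\to\infty$.*

(ii) *For the random design, put*

$$\bar\varepsilon_n^{\,2}=\frac{2mQ}{\kappa_md\,(\nu_mh_*)^{2m+1}}\,\frac{(\ln n)^{2m+1}}{n^{2m}},\qquad z_n=\max\{1,(\bar\varepsilon_n/\varepsilon_n)^{2/(2m+1)}\}.$$

*Then*

$$\frac{R_n}{\mathcal P_n}=(1+o(1))\,\frac{z_n^{2m}+2m/z_n}{2m+1}.$$

*In particular, $R_n/\mathcal P_n\to1$ if and only if $\liminf\varepsilon_n/\bar\varepsilon_n\ge1$.*

Indeed, $\mathcal P_n$ is the minimum in (2.8) without the constraint $b\ge\beta_n$. This gives (ii) and the sufficiency in (i). If $n^m\varepsilon_n$ has a positive finite limit point, the necessity follows from the strict inequality in Lemma 2.1(a). If zero is a limit point, it follows from $\Psi_n\ge Q\beta_n^{2m}$.

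**Theorem 3.2.** *Let* B *hold. For the random design, one estimator is sharp on $\mathcal F(m,Q)$ for every positive integer $m$ and every $Q>0$. The same is true for the fixed design if none of the sequences $n^m\varepsilon_n$, $m=1,2,\ldots$, has a limit point in $(0,\infty)$.*

**Remark 3.1.** Consider the choice of $h$ in (2.8) for the random design. Under a given lower bound on $h$, the convex functional $d$ is minimized by a density proportional to $\max(\sigma,c)$, so the optimal density has this form. Suppose $\sigma$ is not constant and $\varepsilon_n$ is below the threshold computed for $h\propto\sigma$. Then $h\propto\sigma$ is not optimal: mixing in the uniform density with weight $\delta$ raises $h_*$ by an amount of order $\delta$, and $d$ only by $O(\delta^2)$.

The proofs use splines. Given a finite set of nodes, let $P\zeta$ be the periodic function of least energy with values $\zeta$ at the nodes. For $e=f-Pf$, orthogonality gives

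$$\|f^{(m)}\|^2=\|(Pf)^{(m)}\|^2+\|e^{(m)}\|^2.\tag{3.1}$$

Suppose the nodes are at least $\ell$ apart, and $\|e\|\le C\ell^m\|e^{(m)}\|$ for all $e$ vanishing at them. Compare $P\zeta$ with an interpolating sum of disjoint bumps of width $\ell$. This gives $\|(P\zeta)^{(m)}\|^2\le C\ell^{1-2m}|\zeta|^2$ and then, with Sobolev's inequality,

$$\|P\zeta\|^2\le C\ell|\zeta|^2,\qquad\sup_x|P\zeta(x)|^2\le C|\zeta|^2.\tag{3.2}$$

**Proof of Theorem 3.1 in the sparse case.** Here $\varepsilon_n^2=O(n^{-2m})$. Let $b$ minimize (1.4), fix $\eta>0$, and put $t=(1+\eta)b^{2m}$.

Use all design points as nodes. By Rolle's theorem, $\|e\|\le Cn^{-m}\|e^{(m)}\|$ for $e$ vanishing at them, so (3.2) holds with $\ell\asymp1/n$. Let $S$ be the Fourier projection onto frequencies $|2\pi j|\le\eta n$. The residual $r=f-SPf=(f-Sf)+S(f-Pf)$ satisfies

$$\|r^{(m)}\|\le(1+C\eta)Q^{1/2},\qquad\|r^{(j)}\|\le C_\eta n^{j-m},\quad0\le j<m.\tag{3.3}$$

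We patch lattice estimators together with a quadratic partition of unity, as in the localization formula for Schrödinger operators (Cycon, Froese, Kirsch and Simon (1987)). Take smooth $\chi_l$ with $\sum\chi_l^2=1$ and $|\chi_l^{(j)}|\le C(n/L)^j$, supported in the middle parts of boundedly overlapping arcs of length $L/n$.

Let $h_l$ be a value of $h$ on the $l$th arc and let $\ell_l=1/(nh_l)$. For fixed $L$, the design points on this arc are within $o(1/n)$ of consecutive points $x_{il}$ of a lattice with spacing $\ell_l$. Define

$$K\zeta=\sum_l\chi_l\sum_i\chi_l(x_i)\zeta_i\,k_{T_l}\Big(\frac{\cdot-x_{il}}{\ell_l}\Big),\quad T_l=t\ell_l^{-2m},\qquad\hat f=SPY+K(Y-SPY).$$

A function supplied to $K$ is evaluated at the design points. If $\zeta$ is the noise vector, then

$$\hat f-f=(Kr-r)+K\zeta+(SP\zeta-KSP\zeta).$$

Note that $\|\sum\chi_lg_l\|^2\le\sum\|g_l\|^2$ for any $g_l$, and that $\sum_i|g(x_i)-g(x_{il})|^2\le o(1/n)\|g'\|^2$. Lemma 2.1(b) and (3.3) therefore give

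$$\begin{aligned}\|Kr-r\|&\le\Big[t\sum_l\|(\chi_lr)^{(m)}\|^2\Big]^{1/2}+o(1/n)\Big[\sum_l\|(\chi_lr)'\|^2\Big]^{1/2}\\&\le(tQ)^{1/2}(1+C\eta+C_\eta/L+o(1)).\end{aligned}$$

Similarly,

$$E\|K\zeta\|^2\le\varepsilon_n^2\sum_{l,i}\chi_l^2(x_i)\sigma^2(x_i)\ell_lV(T_l)=\varepsilon_n^2\Big[\int\sigma^2V(t(nh)^{2m})dx+o(1)\Big].$$

The operator $SP-KSP$ has rank at most $C\eta n$. By (3.2), Lemma 2.1(b) and the inequality $n^{-1}\sum g^2(x_i)\le C(\|g\|^2+n^{-2}\|g'\|^2)$, its norm is at most $Cn^{-1/2}$. So the third term has expected squared norm at most $C\eta\varepsilon_n^2$. Since $V$ decreases, the result follows on letting $n\to\infty$, then $L\to\infty$, then $\eta\to0$. ∎

**Proof of Theorem 3.1 in the dense case.** We construct an estimator that does not use $Q$.

*Step 1. Cells.* Fix a large integer $R$ and put $\eta=1/R$. Divide the circle into equal cells of length $\Delta\sim\eta b_n$, and each cell into $R$ equal subcells. Call a cell $I$ *good* if every subcell contains at least

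$$n_I=\lfloor(1-\eta)n\Delta\min_Ih/R\rfloor$$

design points, and *bad* otherwise. Call it *thin* if at most $6m$ subcells are occupied.

For the fixed design all cells are good when $n$ is large. For the random design, a cell is bad with probability at most $R\exp(-nb_n/C_\eta)$. We may thus assume that the bad cells have total length at most $(nb_n)^{-2}$, and that there are none if $nb_n>\ln^2n$.

The probability that $j$ given cells are all thin is at most $2^{Rj}\exp\{-nh_*j\Delta(1-6m\eta)\}$. Since $n\Delta\to\infty$, a union bound lets us also assume that every run of thin cells has length at most $(1+C\eta)\ln n/(nh_*)$.

*Step 2. Interpolation across gaps.* Take as nodes a maximal set of design points at mutual distances at least $\Delta/R$. By maximality, a cell that is not thin contains at least $2m$ nodes. Cut the circle in each such cell, leaving at least $m$ of its nodes on either side. Every resulting piece $J$ has length $|J|\le\nu_m\beta_n+C\eta b_n$, and has $m$ nodes within $\Delta$ of each end.

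Let $e$ vanish at the nodes. By Rolle's theorem, at both ends of $J$,

$$|e^{(j)}|\le\min(\Delta,|J|)^{m-j-1/2}\|e^{(m)}\|_J,\qquad j<m.$$

The Hermite polynomial of degree $2m-1$ with these boundary values has norm at most $C\Delta^{1/2}|J|^{m-1/2}\|e^{(m)}\|_J$. Subtracting it does not increase the energy on $J$, and the definition of $\nu_m$ applies to the difference. Summing over pieces gives

$$\|e\|\le(\beta_n^m+C\eta^{1/2}b_n^m)\|e^{(m)}\|.\tag{3.4}$$

So (3.2) holds with $\ell=\Delta/R$ and constants $C_\eta$. On the union of the good cells, Rolle's theorem bounds the norm of $e$ by $C\Delta^m\|e^{(m)}\|$.

*Step 3. A preliminary estimate.* On bad cells let $Z=PY$. On a good cell $I$, let $Z$ be the least squares polynomial of degree $m-1$ based on $n_I$ points from each subcell. Write $W=Z-E_fZ$, $g=Pf$ and $e=f-g$.

On a good cell, every polynomial $q$ of degree less than $m$ satisfies $\sum q^2(x_i)=(1+O(\eta))\,n\min_Ih\int_Iq^2$. So, on the good cells, the covariance operator of $W$ is dominated by multiplication by $(1+C\eta)\varepsilon_n^2\sigma^2/(nh)$. Taylor's formula and the last sentence of Step 2 give $\|E_fZ-g\|\le C\Delta^m$.

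On bad cells $\mathrm{Var}\,W(x)\le C_\eta\varepsilon_n^2$ by (3.2). Because $\varepsilon_n^2/(nb_n)\le b_n^{2m}$, these cells contribute $o(b_n^{2m})$ to $E\|W\|^2$. Their part of $W$ has a covariance operator of norm at most $C_\eta\varepsilon_n^2b_n$, and it is absent unless $nb_n\le\ln^2n$. Hence the covariance $\Sigma$ of $W$ satisfies

$$\mathrm{tr}\,\Sigma\le C_\eta b_n^{2m},\qquad\|\Sigma\|_{\rm op}\le C_\eta n^{-c}b_n^{2m}.\tag{3.5}$$

*Step 4. Smoothing.* Let $\Lambda_b$ be the Pinsker filter, with Fourier multipliers $(1-|2\pi jb|^m)_+$. Then

$$\|g-\Lambda_bg\|\le b^m\|g^{(m)}\|,\qquad\mathrm{tr}\,\Lambda_b^2\sim\kappa_m/b.$$

Let $\mathcal L$ consist of the $\Lambda_b$ with $b=j\eta b_n$, $1\le j\le R^2$, and of the projection onto frequencies $|2\pi j|\le\eta/b_n$. Following Mallows (1973), choose $\hat\Lambda\in\mathcal L$ to minimize $\|Z-\Lambda Z\|^2-2\,\mathrm{tr}[(\mathrm{Id}-\Lambda)\Sigma]$. The estimator is

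$$\hat f=\hat\Lambda Z\ \text{ on good cells},\qquad\hat f=Z\ \text{ on bad cells}.$$

For each $\Lambda$,

$$\|\Lambda Z-E_fZ\|^2=\|Z-\Lambda Z\|^2-2\langle Z-\Lambda Z,W\rangle+\|W\|^2.$$

The left-hand side, the inner product, and the squared norm of $W$ on bad cells are Gaussian polynomials of degree two. Since $\|(\mathrm{Id}-\Lambda)E_fZ\|\le C_\eta b_n^m$, (3.5) bounds their variances by $C_\eta n^{-c}b_n^{4m}$.

Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly over the class. The loss has a bounded second moment, so such an event also contributes $O(n^{-k})$ to the risk for every $k$. All moments of Gaussian polynomials of fixed degree are equivalent. Hence, outside a negligible event, these finitely many polynomials are within $o(b_n^{2m})$ of their means, and then

$$\|\hat\Lambda Z-E_fZ\|^2\le\min_{\Lambda\in\mathcal L}E_f\|\Lambda Z-E_fZ\|^2+o(b_n^{2m}).$$

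The error $\hat f-f$ equals $\hat\Lambda Z-g-e$ on good cells and $W-e$ on bad cells. Steps 2 and 3 now give, outside a negligible event,

$$\|\hat f-f\|^2\le\min_{\Lambda\in\mathcal L}\Big\{\|g-\Lambda g\|^2+\frac{\varepsilon_n^2d}n\mathrm{tr}\,\Lambda^2\Big\}+\beta_n^{2m}\|e^{(m)}\|^2+C\eta^{1/2}b_n^{2m}.\tag{3.6}$$

Take $\Lambda=\Lambda_b$, where $b$ is the minimizer in (2.8) rounded up to the grid. Since $b\ge\beta_n$, (3.1) bounds the two bias terms together by $Qb^{2m}$. So the right-hand side of (3.6) is at most $\Psi_n+C\eta^{1/2}b_n^{2m}$. Letting $\eta\to0$ proves the theorem. ∎

**Remark 3.2.** Conditioning matters in Corollary 3.1(ii). If the loss is averaged over random predictors before the supremum over $f$ is taken, the minimax risk is $(1+o(1))\mathcal P_n$ whenever $n^m\varepsilon_n\to\infty$.

To see this, replace $\beta_n$ by zero. The lower bound follows because the Gaussian prior of Section 2 does not depend on the predictors. For the upper bound, fill each bad cell with the polynomial from the nearest good cell on its left, and set $Z=0$ if there is none.

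By negative association of multinomial counts (Joag-Dev and Proschan (1983)), $j$ given cells are all bad with probability at most $p_n^j$, where $p_n\to0$. Extrapolation across $j$ cells has expected squared error at most $Cj^{2m}(\varepsilon_n^2/n+\Delta^{2m}\int|f^{(m)}|^2)$ on the last cell, with the integral over the cells involved. Summing over cells and over $j$ gives $o(b_n^{2m})$, so $\Lambda_bZ$ attains (1.2) as $\eta\to0$. We do not determine the averaged risk for bounded $n^m\varepsilon_n$.

**Proof of Theorem 3.2.** Write $b_{n,m}$ for $b_n$. For each $m$ we find an estimator $\hat f_m$, sharp on $\mathcal F(m,Q)$ for every $Q$, and a sequence $\delta_{n,m}\to0$ such that

$$\{\|\hat f_m-f\|>\delta_{n,m}b_{n,m}^m\}\ \text{ is negligible on every }\mathcal F(m+1,Q).\tag{3.7}$$

Let $f\in\mathcal F(m+1,Q)$. For either choice of nodes above, $\|e\|\le Cb_n^m\|e^{(m)}\|$, and hence $\|e^{(m-1)}\|\le Cb_n\|e^{(m)}\|$. Since

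$$\|e^{(m)}\|^2=\langle e^{(m)},f^{(m)}\rangle\le\|e^{(m-1)}\|\,\|f^{(m+1)}\|,$$

we get $\|e^{(m)}\|=o(1)$ and $\|e\|=o(b_n^m)$.

For the random design, and for the fixed design when $n^m\varepsilon_n>1$, use the dense-case estimator. For $f\in\mathcal F(m+1,Q)$, choosing the projection in (3.6) bounds the loss by $C\eta^{1/2}b_n^{2m}$. Let $\eta=\eta_n\to0$ so slowly that (3.6) and its probability bounds hold eventually for every integer $Q$ and every $k$. Then $\hat f_m$ is sharp for all $Q$, and (3.7) holds with $\delta_{n,m}=\eta_n^{1/8}$.

For the fixed design when $n^m\varepsilon_n\le1$, the hypothesis forces $n^m\varepsilon_n\to0$ along these $n$. Take $\hat f_m=PY$ with all design points as nodes. Theorem 3.1 with zero noise, applied to the indistinguishable pair $\pm e$, gives $\|e\|\le(1+o(1))\beta_n^m\|e^{(m)}\|$. By (3.2), the squared norm of the noise part is $O(\varepsilon_n^2)=o(b_n^{2m})$ outside a negligible event. Sharpness and (3.7) follow.

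We combine these estimators by a variant of the comparison method of Lepskii (1990). Put $\hat f_j=0$ wherever the construction is undefined. Set $g_n=0$. For $j=n-1,\ldots,1$, let $g_j$ be the projection of $g_{j+1}$ onto the $L_2$-ball with center $\hat f_j$ and radius $\delta_{n,j}b_{n,j}^j$.

Then $g_m$ is sharp on $\mathcal F(m,Q)$. Let $f\in\mathcal F(m,Q)$ and $j<m$. If the $j$th ball contains $f$, the projection onto it does not increase the loss. Otherwise $\|g_j-f\|\le2\|\hat f_j-f\|$, and this event is negligible by (3.7). Since $\Psi_n\ge cn^{-2m}$, the estimator $g_1$ is sharp on $\mathcal F(m,Q)$. ∎

## 4. When Sharp Adaptation Is Impossible

The exception in Theorem 3.2 cannot be removed.

**Theorem 4.1.** *Let* A *and* B *hold and let the design be equidistant. Suppose $n^m\varepsilon_n\to\varepsilon\in(0,\infty)$ along a subsequence. Then there are radii $Q_-,Q_+$ and $\delta>0$ such that, for all large $n$ in the subsequence, every estimator satisfies*

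$$\max_{\pm}\ \frac{\sup_{f\in\mathcal F(m,Q_\pm)}E_f\|\hat f-f\|^2}{R_n(m,Q_\pm)}\ge1+\delta.$$

**Corollary 4.1.** *Under* B *and the equidistant design, an estimator that is sharp on every $\mathcal F(m,Q)$ exists if and only if none of the sequences $n^m\varepsilon_n$, $m=1,2,\ldots$, has a limit point in $(0,\infty)$.*

**Remark 4.1.** The familiar obstruction to adaptation (Lepskii (1990)) comes from large deviations. Here it comes from two priors with different energies that generate exactly the same data, together with the strict concavity of the minimax risk in $Q$. We do not compute the largest possible $\delta$, and we do not claim necessity for nonconstant $h$.

**Proof of Theorem 4.1.** Put $\rho(q)=\min_{T\ge T_0}\{Tq+V(T)\}$. By Theorem 3.1, along the subsequence,

$$R_n(m,\varepsilon^2\|\sigma\|^2q)=(1+o(1))\,\varepsilon_n^2\|\sigma\|^2\rho(q).\tag{4.1}$$

Fix $T>T_0$ and let $q=-V'(T)$. Then $\rho(q)=V(T)+Tq$, $\rho'(q)=T$ and $\rho''(q)=-1/V''(T)$.

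Return to the notation of Lemma 2.1. Let $\lambda$ be the largest eigenvalue of $N$, and let $\phi$ be its unit eigenvector, with $\langle p,\phi\rangle=\mu_1^{1/2}$. For active $\theta$ put

$$D=T-\lambda,\qquad w=z-\lambda,\qquad K=\mu_1/w^2,$$

$$B(\theta)=\frac{s\lambda K}D=\Big(1-\frac Dw\Big)\Big(1-\frac DT\Big)\frac{wK}D.$$

Let $B=\pi^{-1}\int B(\theta)d\theta$, with the integral over active $\theta$. We show below that, for $T$ close to $T_0$,

$$V''(T)<2B.\tag{4.2}$$

Assume this for the moment.

Define a process $H$ by (2.7), with the same $\mathcal W$ and with $u$ replaced by $\lambda\mu_1^{1/2}\phi/(wD)$. Since $\mathbf 1^\top\phi=0$, it vanishes on the integers. By (2.2), $\langle A\phi,\phi\rangle=1/\lambda$ and $\langle Au,\phi\rangle=\mu_1^{1/2}/w$.

As the cutoff in (2.7) is removed, $E\int_0^1H^2$ and the energy of $H$ therefore tend to

$$M=\frac1\pi\int\frac{s\lambda^2K}{D^2}d\theta\qquad\text{and}\qquad M'=\frac1\pi\int\frac{s\lambda K}{D^2}d\theta,$$

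while $E\int_0^1G^{(m)}H^{(m)}$ tends to $B$. Note that $TM'-M=B$. The energies of $G\pm\tau H$ tend to $q_\pm=q\pm2\tau B+\tau^2M'$. Taylor's formula gives

$$\frac{\rho(q_+)+\rho(q_-)}2=\rho(q)+\tau^2M+\tau^2B\Big(1-\frac{2B}{V''(T)}\Big)+o(\tau^2).$$

By (4.2), we can fix $\tau>0$ and then $q'_\pm>q_\pm$ such that

$$\tfrac12[\rho(q'_+)+\rho(q'_-)]<\rho(q)+\tau^2M.\tag{4.3}$$

Set $Q_\pm=\varepsilon^2\|\sigma\|^2q'_\pm$. Apply the window construction of Section 2 to the pair $(G,H)$, obtaining functions $(f_1,f_2)$. The design is an exact lattice, so $f_2$ vanishes at every design point. Thus $f_1+\tau f_2$ and $f_1-\tau f_2$ produce the same data as $f_1$. For suitable auxiliary parameters, $f_1\pm\tau f_2\in\mathcal F(m,Q_\pm)$ with probability tending to one. For any estimator,

$$\tfrac12\sum_\pm E\|\hat f-f_1\mp\tau f_2\|^2=E\|\hat f-f_1\|^2+\tau^2E\|f_2\|^2.$$

By (2.10), for any $\eta>0$ the parameters can be chosen so that the right-hand side is at least $\varepsilon_n^2\|\sigma\|^2(\rho(q)+\tau^2M-\eta)$ for large $n$. The projection argument in Step 3 of the proof of Theorem 2.1 transfers this bound to the average of the two maximal risks, up to $o(\varepsilon_n^2)$. With (4.1) and (4.3), this proves the theorem.

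**Proof of (4.2).** Put $r=\pi-\theta$. Constants below do not depend on $\theta$ or on $T\in(T_0,2T_0)$.

By (2.3) and eigenvalue interlacing, $\omega_1=1/\lambda$ is the zero of $\sum_j(\omega-a_j)^{-1}$ in $(a_0,a_{-1})$. This sum is decreasing there and negative at the midpoint. Hence

$$\pi^{2m}\le\omega_1\le(a_0+a_{-1})/2\le\pi^{2m}+Cr^2.$$

Taking the residue of (2.3) at $\lambda$, we obtain

$$T_0-\lambda\le Cr^2,\qquad\mu_1=\Big[\omega_1^2\sum_j(\omega_1-a_j)^{-2}\Big]^{-1}\ge cr^2.\tag{4.4}$$

The second eigenvalue of $N$ is at most $1/a_{-1}$, which is less than $T_0$ for $\theta<\pi$. At $\theta=\pi$, an eigenvector with eigenvalue $T_0$ must be supported on the coordinates $0,-1$ and be orthogonal to $p$, so that eigenvalue is simple. By continuity, $\mu'=\mu-\mu_1\delta_\lambda$ lives on $[0,T_0-c]$ for all $\theta$. In particular $I_2\le K+C$.

Next we claim that, for active $\theta$,

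$$DK=\gamma-\int\frac{T-y}{(z-y)^2}d\mu'(y)\le Cr.\tag{4.5}$$

The equality is (2.4). When $r$ is bounded below, the inequality follows from $\gamma\le a_0$. For small $r$, use $F(1/a_{-1})=0$ and $1/a_{-1}<\lambda$ to get

$$\gamma\le\int(1/a_{-1}-y)^{-1}d\mu'(y).$$

The numbers $1/a_{-1}<T<z<1/a_0$ are within $Cr$ of one another and stay away from the support of $\mu'$. This proves (4.5).

Combining (4.4) and (4.5) gives

$$D\le C/K,\qquad D/w\le CK^{-1/2},\qquad(D/w)^2\le CD/r.\tag{4.6}$$

Since $I_3\ge DK/w$, (2.5) gives $\partial_T^2v\le(K+C)^2w/(2DK)$. If $K$ exceeds a sufficiently large constant, the first two bounds in (4.6) show that this is at most $B(\theta)$. Otherwise $I_2\le C$, and (2.6) gives $\partial_T^2v\le C$. Therefore

$$V''(T)\le B+C.\tag{4.7}$$

Finally, let $(T-T_0)^{1/2}\le r\le r_0$, where $r_0$ is a small constant. Such $\theta$ are active when $T$ is near $T_0$. They satisfy $D\le Cr^2$ and $w\le1/a_0-\lambda\le Cr$, and the last bound in (4.6) gives $D/w\le1/2$. Thus

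$$B(\theta)\ge\frac{c\,\mu_1}{wD}\ge\frac cr.$$

Integrating in $r$ shows that $B\to\infty$ as $T\downarrow T_0$. Together with (4.7), this proves (4.2). ∎
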